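\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\V}{\underline V}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Sharp conditions on the dynamics\\ for a differential game with exit costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players steer a fully coupled system in the product of two $C^2$ domains, until one of them leaves its own domain. The exit cost depends on who has left, and the exit costs are ordered on the corner, where the two boundaries meet. We give two pointwise conditions on the normal components of the dynamics. Under them, the Dirichlet problem for the Hamilton-Jacobi-Isaacs equation satisfies an interior comparison principle for semicontinuous functions, and has a unique bounded continuous solution, equal to the lower value off the corner. In total dimension at least three, the conditions hold if and only if the lower value extends continuously from the open domain to its closure for all costs, all discount rates and all small local perturbations of the dynamics. If, besides the two conditions, each player can enter and leave its domain at will, the value is continuous on the closure, and H\"older continuous for bounded domains and Lipschitz costs. This extends a theorem of Bagagiolo, Maggistro and Zoppello on decoupled controllable dynamics.
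\end{abstract}

\section{Introduction}

Bagagiolo-Maggistro-Zoppello \cite{bmz} introduced a zero-sum differential game which stops as soon as one of the players leaves its own domain. In \cite{bmz2} they used it as the building block for games with thermostatic switching. Their main result identifies the lower and the upper value as the unique bounded continuous viscosity solutions of two Dirichlet problems for Hamilton-Jacobi-Isaacs (HJI) equations. It requires decoupled dynamics, and inward and outward controllability of each player on its boundary. Continuity rests on constrained non-anticipating strategies, which they construct when the running cost is separated in the two controls. General running costs are left open there, and so is uniqueness for weakly coupled dynamics. Here we ask for which dynamics a result of this kind holds.

The state $Z=(X,Y)$ obeys
\begin{equation}\label{eq:system}
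Z'(t)=F(Z(t),\alpha(t),\beta(t)),\qquad Z(0)=z=(x,y)\in\Ob,\qquad \Omega=\Omega_X\times\Omega_Y\subseteq\R^n\times\R^m,
\end{equation}
so that each velocity may depend on both states and on both controls. Let $\tau$ be the first exit time from $\Ob$. Player $X$ chooses $\alpha$ to minimize, and player $Y$ chooses $\beta$ to maximize,
\begin{equation}\label{eq:cost}
J(z,\alpha,\beta)=\int_0^\tau e^{-\lambda t}\ell(Z(t),\alpha(t),\beta(t))\,dt+e^{-\lambda\tau}\psi(Z(\tau)).
\end{equation}
Here $\psi$ is $\psi_X$, $\psi_Y$ or $\psi_{XY}$, according to whether $X$ alone, $Y$ alone or both leave at time $\tau$. As in \cite{bmz}, the boundaries are $C^2$ and $\psi_Y\le\psi_{XY}\le\psi_X$ on the corner $\partial\Omega_X\times\partial\Omega_Y$.

We deal with three questions:

a) comparison, uniqueness and continuity under two conditions on $F$;

b) necessity of these conditions;

c) a modulus of continuity for the value.

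\medskip
{\it Point a): Sections \ref{sec:conditions}--\ref{sec:uniqueness}.}

\noindent
Assumption 1 is a nondegeneracy condition: the static games which decide whether a player can avoid the boundary never end in a draw. It follows from controllability, but also allows faces where the flow is entering, or leaving, or governed by the opponent. Assumption 2 concerns the corner: whenever the static game whose payoff is a weighted difference of the two normal velocities has value zero, its optimal velocities enter both domains.

Under these assumptions, Theorem \ref{thm:main} compares semicontinuous sub- and supersolutions in $\Omega$, for every bounded continuous $\ell$. It gives a unique bounded continuous solution, which equals the lower value off the corner, and everywhere under controllability. The decoupled and the weakly coupled dynamics of \cite{bmz} satisfy all these hypotheses, so both problems left open there are settled. One clause in the definition of solution of \cite{bmz} has to be dropped, because the value need not satisfy it (Remark \ref{rmrk:clause}).

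We read the boundary conditions as in Ishii \cite{ish} and Barles-Perthame \cite{bp1}. For smooth domains and continuous data, comparison under a nondegeneracy condition is due to Barles-Perthame \cite{bp2}, and our Assumption 1 is a condition of that type. The added difficulty is the corner, where the datum jumps and the two players are in charge of different faces. Test functions adapted to a boundary go back to Soner \cite{son}. Ours has a constrained gradient, an idea taken from Dupuis-Ishii \cite{di} and Ishii-Koike \cite{ik}.

For games with state constraints and decoupled dynamics, see Bardi-Koike-Soravia \cite{bks}, Bettiol-Cardaliaguet-Quincampoix \cite{bcq} and Bettiol-Rouot \cite{br}. Bettiol-Quincampoix-Vinter \cite{bqv} treat a single constraint shared by the players. They obtain a value from inward pointing vectors associated with saddle points of the Hamiltonian, and this is the closest precedent of Assumption 2 that we know. Kolpakova \cite{kol} studies an exit-time game with coupled dynamics whose two terminal sets are at a positive distance, so that there is no corner.

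\medskip
{\it Point b): Section \ref{sec:necessity}.}

\noindent
Call $F$ regular if the lower value extends continuously from $\Omega$ to $\Ob$ for all costs and discount rates. Theorem \ref{thm:necessity} shows, when $n+m\ge3$ or controllability holds, that Assumptions 1 and 2 are equivalent to the regularity of all uniformly small local perturbations of $F$. In these cases they are therefore the weakest sufficient conditions which are stable under perturbation. We do not claim that they are necessary for the regularity of a single $F$.

\medskip
{\it Point c): Section \ref{sec:holder}.}

\noindent
For bounded domains and Lipschitz costs, controllability and Assumption 2 make the value H\"older continuous on $\Ob$, and Lipschitz continuous if $\lambda$ is large (Theorem \ref{thm:holder}). Lipschitz estimates for the state-constrained games mentioned above are in \cite{bcq,bqv,br}.

\section{The problem}\label{sec:problem}

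The faces and the corner of $\Omega$ are the closed sets
\[
\Sigma_X=\partial\Omega_X\times\Ob_Y,\qquad \Sigma_Y=\Ob_X\times\partial\Omega_Y,\qquad \Sigma=\Sigma_X\cap\Sigma_Y .
\]
The following hypotheses are in force throughout:
\begin{equation}\label{eq:hyp}
\begin{array}{l}
\Omega_X\subseteq\R^n,\ \Omega_Y\subseteq\R^m \text{ are open, with $C^2$ boundary, possibly unbounded};\\[2pt]
A,B\text{ are nonempty compact subsets of Euclidean spaces};\quad \lambda>0;\\[2pt]
F:\R^{n+m}\times A\times B\to\R^{n+m}\text{ is continuous, $L$-Lipschitz in $z$, and }|F|\le M;\\[2pt]
\ell:\R^{n+m}\times A\times B\to\R\text{ is bounded and continuous};\\[2pt]
\psi_X,\psi_Y,\psi_{XY}\text{ are bounded and continuous on }\Sigma_X,\Sigma_Y,\Sigma\text{ respectively};\\[2pt]
\psi_Y\le\psi_{XY}\le\psi_X\text{ on }\Sigma .
\end{array}
\end{equation}
The signs of the costs are immaterial: adding $c$ to the exit costs and $\lambda c$ to $\ell$ adds $c$ to $J$.

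Let $\mathcal A$ and $\mathcal B$ be the sets of measurable controls with values in $A$ and $B$. In \eqref{eq:cost}, $\tau=\min\{\tau_X,\tau_Y\}$, where $\tau_X=\inf\{t\ge0: X(t)\notin\Ob_X\}$ and $\tau_Y$ is defined likewise. No exit cost is paid if $\tau=+\infty$. Following Elliott-Kalton \cite{ek}, a strategy for $X$ is a map $\gamma:\mathcal B\to\mathcal A$ such that, for every $t$, controls which agree a.e.\ on $[0,t]$ have images which agree a.e.\ on $[0,t]$. The lower value is
\[
\V(z)=\inf_\gamma\sup_{\beta\in\mathcal B}J(z,\gamma[\beta],\beta).
\]
The upper value $\overline V$ is obtained by giving the strategies to $Y$; see Remark \ref{rmrk:upper}.

For a continuous $P:A\times B\to\R$ put $\val P=\min_{b}\max_{a}P(a,b)$. A pair $(a,b)$ is {\it optimal} for $P$ if $P(a,b)=\max_{a'}P(a',b)=\val P$. The Hamiltonian and its homogeneous part are
\[
H(z,p)=\val\{-F(z,\cdot,\cdot)\cdot p-\ell(z,\cdot,\cdot)\},\qquad H_0(z,p)=\val\{-F(z,\cdot,\cdot)\cdot p\}.
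\]
Both are $M$-Lipschitz in $p$, and $|H-H_0|\le\|\ell\|_\infty$.

Let $P(z,a,b)$ be continuous. If $\val P(z_0,\cdot,\cdot)>0$, compactness gives $c>0$ and a finitely valued Borel map $a(\cdot)$ with $P(z,a(b),b)\ge c$ for all $b$ and all $z$ near $z_0$. The map $\beta\mapsto a\circ\beta$ is a strategy, and we say that {\it $X$ can keep $P\ge c$} near $z_0$. If $\val P(z_0,\cdot,\cdot)<0$, then {\it $Y$ can keep $P\le-c$} near $z_0$, with a constant control.

\section{Controllability and corner conditions}\label{sec:conditions}

For $i\in\{X,Y\}$, let $d_i$ be the signed distance from $\partial\Omega_i$, positive in $\Omega_i$ and regarded as a function of $z$. It is $C^2$ near $\Sigma_i$, where we put $\nu_i=Dd_i$ and $F_i=F\cdot\nu_i$. Near $\Sigma$ the vectors $\nu_X,\nu_Y$ are orthonormal. For $I\subseteq\{X,Y\}$, let $N_I(z)$ be the convex hull of $\{\nu_i(z):i\in I\}$. For $I\ne\emptyset$ and $z$ near $\Sigma_I=\bigcap_{i\in I}\Sigma_i$, define
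\[
\mu_I^-(z)=\min_{e\in N_I(z)}H_0(z,-e),\qquad \mu_I^+(z)=\max_{e\in N_I(z)}H_0(z,e).
\]

{\it Assumption 1.} For every nonempty $I\subseteq\{X,Y\}$, neither $\mu_I^-$ nor $\mu_I^+$ vanishes at any point of $\Sigma_I$.

\medskip
For $\sigma\in[0,1]$ and $z$ near $\Sigma$, put
\[
P_\sigma=(1-\sigma)F_X-\sigma F_Y,\qquad h_z(\sigma)=\val P_\sigma(z,\cdot,\cdot)=H_0\big(z,\sigma\nu_Y-(1-\sigma)\nu_X\big).
\]

{\it Assumption 2.} If $z\in\Sigma$ and $h_z(\sigma)=0$, then $F_X(z,a,b)>0$ and $F_Y(z,a,b)>0$ for every optimal pair $(a,b)$ of $P_\sigma(z,\cdot,\cdot)$.

\medskip
By {\it controllability} we mean
\begin{equation}\label{eq:C}
H_0(z,\pm\nu_X)>0\ \text{ on }\Sigma_X,\qquad H_0(z,\pm\nu_Y)<0\ \text{ on }\Sigma_Y .
\end{equation}
For decoupled dynamics this is the controllability hypothesis of \cite{bmz}. It implies Assumption 1, since on $\Sigma$ we get $\mu^-_{\{X,Y\}}\le H_0(z,-\nu_Y)<0$ and $\mu^+_{\{X,Y\}}\ge H_0(z,\nu_X)>0$.

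Under Assumption 1, every zero $\sigma$ of $h_z$ lies in $]0,1[$, and $(1-\sigma)F_X=\sigma F_Y$ at its optimal pairs. So Assumption 2 can then fail only through an optimal pair with both $F_X\le0$ and $F_Y\le0$.

At a point $z\in\Sigma$, we measure the inward speed of each player, and the influence of its opponent, by
\[
\begin{array}{ll}
c_X=H_0(z,-\nu_X),&\displaystyle \omega_X=\max_{a,b,b'}|F_X(z,a,b)-F_X(z,a,b')|,\\[6pt]
c_Y=-H_0(z,\nu_Y),&\displaystyle \omega_Y=\max_{a,a',b}|F_Y(z,a,b)-F_Y(z,a',b)|.
\end{array}
\]

\begin{Proposition}\label{prop:gain}
Let \eqref{eq:C} hold. Then Assumption 2 holds if, at every $z\in\Sigma$, either

i) $M\omega_Y<c_Xc_Y$, or

ii) $F(z,a,b)=F^1(z,a)+F^2(z,b)$ and $\omega_X\omega_Y<c_Xc_Y$.
\end{Proposition}

\begin{proof}
We omit $z$. Suppose that $h(\sigma)=0$ and that $F_X,F_Y\le0$ at an optimal pair $(a,b)$. Choose $a'$ with $F_X(a',b)\ge c_X$, and $b'$ with $F_Y(\cdot,b')\ge c_Y$. From $P_\sigma(a',b)\le P_\sigma(a,b)$ we get $(1-\sigma)c_X\le\sigma\omega_Y$. From $\max P_\sigma(\cdot,b')\ge0$ we get $\sigma c_Y\le(1-\sigma)M$. The product of these inequalities contradicts i). In case ii), $a$ is a best reply to $b'$ too. Hence $P_\sigma(a,b')\ge P_\sigma(a,b)$, which gives $\sigma c_Y\le(1-\sigma)\omega_X$, and we multiply again.
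\end{proof}

Optimal pairs will be used through the following Danskin-type observation.

\begin{Lemma}\label{lem:pairs}
i) Let $P^j,\tilde P^j$ be continuous and converge uniformly to $P$, with $\val P^j\le\val\tilde P^j$. Then there are pairs $(a_j,b_j)$ with $P^j(a_j,b_j)\le\tilde P^j(a_j,b_j)$, all of whose limit points are optimal for $P$.

ii) Let $z\in\Sigma$. If $F_X+F_Y$ is positive (respectively, negative) at all optimal pairs of $P_{\sigma_0}(z,\cdot,\cdot)$, then $(h_z(\sigma)-h_z(\sigma_0))(\sigma-\sigma_0)$ is negative (respectively, positive) for $\sigma\ne\sigma_0$ near $\sigma_0$.

iii) Let Assumption 2 hold and $z\in\Sigma$. If $h_z(1)>0$, then $h_z>0$ on $[0,1]$. If $h_z(0)<0$, then $h_z<0$ on $[0,1]$.
\end{Lemma}

\begin{proof}
i) Let $b_j$ minimize $\max_aP^j(a,\cdot)$ and let $a_j$ maximize $\tilde P^j(\cdot,b_j)$. Then
\[
P^j(a_j,b_j)\le\val P^j\le\val\tilde P^j\le\tilde P^j(a_j,b_j),
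\]
and both extremality properties pass to the limit.

ii) We have $P_\sigma-P_{\sigma_0}=-(\sigma-\sigma_0)(F_X+F_Y)$. If the claim fails along $\sigma_j\to\sigma_0$, apply i) to $P_{\sigma_j}$ and $P_{\sigma_0}$, in the appropriate order. This gives an optimal pair where $F_X+F_Y$ does not have the assumed sign.

iii) By ii), $h_z$ is positive just before each of its zeros and negative just after. So it has no largest zero in the first case, and no smallest zero in the second.
\end{proof}

\section{The lower value and the Hamilton-Jacobi-Isaacs equation}\label{sec:isaacs}

For $z\in\partial\Omega$, let $\psi^*(z)$ and $\psi_*(z)$ be the largest and the smallest of the numbers $\psi_i(z)$ with $z\in\Sigma_i$. These functions are upper and lower semicontinuous respectively, and any exit cost paid at $z$ lies between them. We consider the problem
\begin{equation}\label{eq:isaacs}
\lambda u+H(z,Du)=0\ \text{ in }\Omega,\qquad u=\psi_X\ \text{ on }\Sigma_X\setminus\Sigma,\qquad u=\psi_Y\ \text{ on }\Sigma_Y\setminus\Sigma .
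\end{equation}
Test functions are $C^1$, and local extrema are relative to $\Ob$.

\begin{Definition}\label{def:solution}
A bounded upper semicontinuous $u:\Ob\to\R$ is a subsolution of \eqref{eq:isaacs} if $\lambda u(z)+H(z,D\varphi(z))\le0$ whenever $u-\varphi$ has a local maximum at a point $z$ of
\[
S^+(u)=\Omega\cup\{z\in\partial\Omega:u(z)>\psi^*(z)\}.
\]
A bounded lower semicontinuous $v$ is a supersolution if $\lambda v(z)+H(z,D\varphi(z))\ge0$ whenever $v-\varphi$ has a local minimum at a point $z$ of $S^-(v)=\Omega\cup\{z\in\partial\Omega:v(z)<\psi_*(z)\}$. A continuous solution is a function which is both.
\end{Definition}

\begin{Remark}\label{rmrk:clause}
In \cite[Section 5]{bmz} both inequalities are also required at corner points where $\psi_Y<u<\psi_X$. A solution in that sense is thus a solution in ours, but the value need not satisfy the extra clause. Take $\Omega_X=\Omega_Y=]0,+\infty[$, $A=B=[-1,1]$, $F=(a,b)$, $\ell=\lambda=1$ and $(\psi_Y,\psi_{XY},\psi_X)=(0,1,2)$. Each player can stay in its domain forever, so $\V\equiv1$. For $\varphi(x,y)=x$, the function $\V-\varphi$ has a maximum at the origin, where $\lambda\V+H(0,D\varphi)=1>0$.
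\end{Remark}

For $T>0$, put $J_T=J$ if $\tau<T$, and $J_T=\int_0^Te^{-\lambda t}\ell\,dt+e^{-\lambda T}\V(Z(T))$ if $\tau\ge T$. The Dynamic Programming Principle reads
\begin{equation}\label{eq:DPP}
\V(z)=\inf_\gamma\sup_\beta J_T(z,\gamma[\beta],\beta).
\end{equation}
The usual proof (Bardi-Capuzzo Dolcetta \cite[Chapter VIII]{bcd}) applies, because the controls on $[0,T]$ determine whether $\tau<T$ and, in that case, which exit cost is paid. For ``$\le$'', one follows $\gamma$ up to time $T$, and then an almost optimal strategy for the point reached. For ``$\ge$'', $\gamma$ and the restriction of $\beta$ to $[0,T]$ induce a strategy after $T$, and one continues $\beta$ by an almost best reply to it.

\begin{Proposition}\label{prop:envelopes}
The upper semicontinuous envelope $\V^*$ is a subsolution of \eqref{eq:isaacs}, and the lower semicontinuous envelope $\V_*$ is a supersolution.
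\end{Proposition}

\begin{proof}
Let $\V^*-\varphi$ have a local maximum, equal to zero, at $z_0\in S^+(\V^*)$, and suppose that the inequality fails. For some $c>0$, near $z_0$ we have $\V\le\varphi$, we have $\psi^*\le\varphi-c$ at boundary points, and $X$ can keep $\lambda\varphi-F\cdot D\varphi-\ell\ge c$. Fix a small $T\le1$ and integrate the derivative of $e^{-\lambda t}\varphi(Z(t))$ up to $\min\{\tau,T\}$. For all $z$ near $z_0$ and all $\beta$, this gives $J_T\le\varphi(z)-cTe^{-\lambda T}$. By \eqref{eq:DPP}, $\V^*(z_0)<\varphi(z_0)$, a contradiction. For $\V_*$, player $Y$ keeps the same quantity below $-c$, and all the inequalities are reversed.
\end{proof}

\section{The boundary conditions}\label{sec:boundary}

For a subsolution $u$ and a supersolution $v$, put
\[
\hat u(z)=\limsup_{S^+(u)\ni z'\to z}u(z'),\qquad \check v(z)=\liminf_{S^-(v)\ni z'\to z}v(z'),\qquad z\in\Ob,
\]
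where $z'=z$ is allowed. Then $\hat u$ is upper semicontinuous, $\hat u\le u$ with equality on $S^+(u)$, and $S^+(\hat u)=S^+(u)$. By the semicontinuity of $\psi^*$,
\begin{equation}\label{eq:gap}
\text{if $z\in S^+(u)$, then $u\le u(z)-c$ on $\Ob\setminus S^+(u)$ near $z$, for some $c>0$.}
\end{equation}
So a local maximum point of $\hat u-\varphi$ in $S^+(u)$ is one of $u-\varphi$, and $\hat u$ is a subsolution. Likewise $\check v$ is a supersolution. We call $u$ {\it reduced} if $u=\hat u$, and $v$ reduced if $v=\check v$. The functions $\hat u$ and $\check v$ are reduced, and so are all continuous sub- and supersolutions.

\begin{Lemma}\label{lem:approach}
Let $z_0\in\Sigma_I$. If $u$ is a reduced subsolution and $H_0(z_0,-\nu_i)>0$ for all $i\in I$, there are points $z_j\to z_0$ in $\Ob\setminus\bigcup_{i\in I}\Sigma_i$ with $u(z_j)\to u(z_0)$. The same holds for a reduced supersolution if $H_0(z_0,\nu_i)<0$ for all $i\in I$.
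\end{Lemma}

\begin{proof}
The hypothesis persists near $z_0$ and $u$ is reduced, so it is enough to consider $z_0\in S^+(u)$. By \eqref{eq:gap}, approximating points then eventually lie in $S^+(u)$. We may thus remove the faces one at a time, and assume $I=\{i\}$.

If the claim fails, then $u\le u(z_0)-c$ off $\Sigma_i$ near $z_0$, with $c>0$. Let $z_j$ maximize $u-j|z-z_0|^2$. Then $z_j\to z_0$ and $u(z_j)\ge u(z_0)$, so $z_j\in\Sigma_i\cap S^+(u)$ for large $j$. Because of the gap $c$, $z_j$ is also a local maximum point of $u-j(|z-z_0|^2-d_i)$. Hence
\[
0\ge\lambda u(z_j)+H\big(z_j,j(2(z_j-z_0)-\nu_i(z_j))\big)=j\big(H_0(z_0,-\nu_i)+o(1)\big),
\]
which is impossible. For a supersolution $v$, use $v+j(|z-z_0|^2-d_i)$.
\end{proof}

A {\it splitting} at $z_0\in\Ob$ is a partition $(I_1,I_2)$ of $\{i:z_0\in\Sigma_i\}$, where empty parts are allowed and $(\{Y\},\{X\})$ is excluded. One should think of $I_1$ as the faces that $X$ wants to avoid, and of $I_2$ as those that $Y$ wants to avoid. The splitting is {\it admissible} if
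\begin{align}
H_0(z_0,-e)&>0\quad\text{for all }e\in N_{I_1}(z_0),\label{eq:adm1}\\
H_0(z_0,e)&<0\quad\text{for all }e\in N_{I_2}(z_0).\label{eq:adm2}
\end{align}
If $\theta\in\R$ differs from the numbers $\psi_i(z_0)$, the {\it splitting at level $\theta$} puts a face $i$ through $z_0$ in $I_1$ when $\psi_i(z_0)>\theta$, and in $I_2$ otherwise. The excluded case does not arise, because $\psi_Y\le\psi_X$ on $\Sigma$.

\begin{Lemma}\label{lem:level}
Let Assumptions 1 and 2 hold, and consider the splitting at level $\theta$ at $z_0$. If a reduced subsolution has $u(z_0)>\theta$, then \eqref{eq:adm2} holds. If a reduced supersolution has $v(z_0)<\theta$, then \eqref{eq:adm1} holds.
\end{Lemma}

\begin{proof}
Suppose that $u(z_0)>\theta$ and \eqref{eq:adm2} fails. By Assumption 1, $H_0(z_0,e)>0$ for some convex combination $e=\sum_{i\in I_2}s_i\nu_i(z_0)$. Put $d=\sum_{i\in I_2}s_id_i$.

If $I_1\neq\emptyset$, then $I_1=\{X\}$, $e=\nu_Y(z_0)$, and $h_{z_0}>0$ on $[0,1]$ by Lemma \ref{lem:pairs} iii). In particular Lemma \ref{lem:approach} applies to the face $\Sigma_X$. So, for each $j$ and a small enough $\delta_j>0$, the maximum of
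\[
u-j\big(|z-z_0|^2+d\big)-\delta_j/d_X
\]
over $\Ob\setminus\Sigma_X$ exceeds $\theta$. The maximum points satisfy $z_j\to z_0$ and $u(z_j)>\theta$, so they lie in $S^+(u)$ for large $j$. At $z_j$ the gradient of the test function is $je-t_j\nu_X(z_0)+o(j+t_j)$, with $t_j\ge0$. The Hamiltonian there is at least $(j+t_j)(\min h_{z_0}+o(1))\to+\infty$, against the subsolution inequality.

If $I_1=\emptyset$, omit the term $\delta_j/d_X$ and maximize over $\Ob$. The Hamiltonian is then $j(H_0(z_0,e)+o(1))$, with the same contradiction.

For the second statement, choose $e\in N_{I_1}(z_0)$ with $H_0(z_0,-e)<0$, define $d$ accordingly, and minimize $v+j(|z-z_0|^2+d)+\delta_j/d_Y$. The last term is present only if $I_2=\{Y\}$, in which case $h_{z_0}<0$ on $[0,1]$. The Hamiltonian now tends to $-\infty$.
\end{proof}

In the rest of this section, Assumption 2 holds and $(I_1,I_2)$ is an admissible splitting at $z_0$. Let $Q$ be the convex cone generated by the orthonormal set
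\[
E=\{-\nu_i(z_0):i\in I_1\}\cup\{\nu_i(z_0):i\in I_2\}.
\]
The next lemma is the key step. It says that, for large gradients close to $Q$, the contribution of a barrier at the boundary can be discarded.

\begin{Lemma}\label{lem:ray}
There is $\eta\in]0,1[$, independent of $\lambda$ and of the costs, with the following property. If $|z-z_0|<\eta$, $t\ge0$, and $r\in\R$, $p\in\R^{n+m}$ satisfy
\begin{equation}\label{eq:cone}
|p-q|+|r|+\|\ell\|_\infty<\eta|q|\quad\text{for some }q\in Q,
\end{equation}
then
\[
\begin{array}{ll}
r+H(z,p-te)\le0\ \Longrightarrow\ r+H(z,p)\le0&\quad\text{for all }e\in N_{I_1}(z),\\[3pt]
r+H(z,p+te)\ge0\ \Longrightarrow\ r+H(z,p)\ge0&\quad\text{for all }e\in N_{I_2}(z).
\end{array}
\]
\end{Lemma}

\begin{proof}
Suppose that the first implication fails for a sequence $\eta_j\to0$, with data $z_j,r_j,p_j,q_j,e_j$ and running costs $\ell_j$. Put
\[
P^{j,t}=r_j-F(z_j,\cdot,\cdot)\cdot(p_j-te_j)-\ell_j(z_j,\cdot,\cdot).
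\]
The continuous function $t\mapsto\val P^{j,t}$ is positive at $0$ and has a first zero $t_j>0$. Let $t_j'=(1-1/j)t_j$.

Let $\bar e_j\in N_{I_1}(z_0)$ have the same coefficients as $e_j$, so that $e_j-\bar e_j\to0$. Any two vectors of $Q$ have a nonnegative scalar product, and hence
\[
R_j:=|q_j-t_j\bar e_j|\ge\max\{|q_j|,t_j/\sqrt2\}.
\]
Along a subsequence, $(q_j-t_j\bar e_j)/R_j$ tends to a unit vector $\bar q\in Q$. By \eqref{eq:cone}, both $P^{j,t_j}/R_j$ and $P^{j,t'_j}/R_j$ converge uniformly to $-F(z_0,\cdot,\cdot)\cdot\bar q$. Thus $H_0(z_0,\bar q)=0$. By admissibility, this forces $(I_1,I_2)=(\{X\},\{Y\})$. The limit is therefore a positive multiple of some $P_\sigma(z_0,\cdot,\cdot)$ with $h_{z_0}(\sigma)=0$.

Since $\val P^{j,t_j}=0<\val P^{j,t_j'}$, Lemma \ref{lem:pairs} i) gives pairs $(a_j,b_j)$ at which $P^{j,t_j}\le P^{j,t_j'}$, that is, $F_X(z_j,a_j,b_j)\le0$. A limit point is an optimal pair of $P_\sigma(z_0,\cdot,\cdot)$ with $F_X\le0$, against Assumption 2.

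For the second implication, replace $e_j,\bar e_j$ by $-e_j,-\bar e_j$ in the formulas above. Now $\val P^{j,t_j'}<0=\val P^{j,t_j}$, and Lemma \ref{lem:pairs} i) yields an optimal pair with $F_Y\le0$.
\end{proof}

We decrease $\eta$ so that the ball $B(z_0,\eta)$ meets only the faces through $z_0$, and so that in this ball $H_0(z,-\nu_i(z))>0$ for $i\in I_1$ and $H_0(z,\nu_i(z))<0$ for $i\in I_2$.

\begin{Lemma}\label{lem:ineq}
Let $z\in\Ob\cap B(z_0,\eta)$.

i) Let $u$ be a reduced subsolution such that $u-\varphi$ has a local maximum at $z$, and $u(z)>\psi_i(z)$ for every $i\in I_2$ with $z\in\Sigma_i$. If $z$ lies on a face of $I_1$, assume also \eqref{eq:cone} for $p=D\varphi(z)$, $r=\lambda u(z)$. Then $\lambda u(z)+H(z,D\varphi(z))\le0$.

ii) Let $v$ be a reduced supersolution such that $v-\varphi$ has a local minimum at $z$, and $v(z)<\psi_i(z)$ for every $i\in I_1$ with $z\in\Sigma_i$. If $z$ lies on a face of $I_2$, assume also \eqref{eq:cone} for $p=D\varphi(z)$, $r=\lambda v(z)$. Then $\lambda v(z)+H(z,D\varphi(z))\ge0$.
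\end{Lemma}

\begin{proof}
i) If $z$ lies on no face of $I_1$, then $z\in S^+(u)$ and there is nothing to prove. Otherwise, make the maximum strict by adding $|\cdot-z|^2$ to $\varphi$. By Lemma \ref{lem:approach}, the function $u-\varphi-\delta\sum_{i\in I_1}1/d_i$ has local maximum points $z_\delta$, off the faces of $I_1$, with $z_\delta\to z$ and $u(z_\delta)\to u(z)$ as $\delta\to0^+$. For small $\delta$ they lie in $S^+(u)$, and so
\[
\lambda u(z_\delta)+H(z_\delta,D\varphi(z_\delta)-t_\delta e_\delta)\le0\quad\text{for some }t_\delta\ge0,\ e_\delta\in N_{I_1}(z_\delta).
\]
Condition \eqref{eq:cone} is open, so Lemma \ref{lem:ray} removes the term $t_\delta e_\delta$. Then let $\delta\to0^+$.

ii) Argue in the same way with $v-\varphi+\delta\sum_{i\in I_2}1/d_i$ and the second implication of Lemma \ref{lem:ray}.
\end{proof}

It remains to find a penalization whose gradient satisfies \eqref{eq:cone} whenever this is needed. Let $\kappa=\eta/8$. For $\varepsilon\ge0$ and $\xi\in\R^{n+m}$, define
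\[
\rho=\kappa\sqrt{|\xi|^2+\varepsilon^2},\qquad q(\xi)=\sum_{e\in E}(e\cdot\xi+\rho)^+e\in Q,\qquad G_\varepsilon(\xi)=\tfrac12\big(|q(\xi)|^2+\rho^2\big).
\]
Let $U\subseteq B(z_0,\eta)$ be an open ball centered at $z_0$ on which $|\nu_i-\nu_i(z_0)|\le\kappa/2$ for $i\in I_1\cup I_2$.

\begin{Lemma}\label{lem:test}
Where $\rho>0$, the function $G_\varepsilon$ is $C^1$ and
\begin{equation}\label{eq:Gbounds}
\rho\le\sqrt{2G_\varepsilon}\le2\rho/\kappa,\qquad |\xi|\,|DG_\varepsilon|\le4G_\varepsilon/\kappa^2 .
\end{equation}
Suppose moreover that $\xi=z-z'$ with $z,z'\in U\cap\Ob$, and that $z$ lies on a face of $I_1$ or $z'$ lies on a face of $I_2$. Then
\begin{equation}\label{eq:Gcone}
|q(\xi)|\ge\rho/2,\qquad |DG_\varepsilon(\xi)-q(\xi)|\le\tfrac\eta2|q(\xi)| .
\end{equation}
\end{Lemma}

\begin{proof}
We have $DG_\varepsilon=q+\big(\rho+\sum_{e\in E}(e\cdot\xi+\rho)^+\big)D\rho$ and $|D\rho|\le\kappa$. Hence
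\[
|DG_\varepsilon-q|\le\kappa(\rho+\sqrt2|q|).
\]
Since $|q|\le|\xi|+\sqrt2\rho$, $|\xi|\le\rho/\kappa$ and $\kappa<1/8$, both $\sqrt{2G_\varepsilon}$ and $|DG_\varepsilon|$ are at most $2\rho/\kappa$. This gives \eqref{eq:Gbounds}.

If $z\in\Sigma_i$ with $i\in I_1$, then $0\le d_i(z')-d_i(z)\le-\nu_i(z_0)\cdot\xi+\kappa|\xi|/2$. If $z'\in\Sigma_i$ with $i\in I_2$, then $0\le d_i(z)-d_i(z')\le\nu_i(z_0)\cdot\xi+\kappa|\xi|/2$. In either case $e\cdot\xi\ge-\rho/2$ for some $e\in E$. So $|q|\ge\rho/2$, and then $|DG_\varepsilon-q|\le4\kappa|q|$.
\end{proof}

\section{Uniqueness and continuity}\label{sec:uniqueness}

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:hyp} and Assumptions 1 and 2.

i) If $u$ is a subsolution and $v$ is a supersolution of \eqref{eq:isaacs}, then $\hat u\le\check v$ on $\Ob$. In particular, $u\le v$ in $\Omega$.

ii) Problem \eqref{eq:isaacs} has exactly one bounded continuous solution $W$ on $\Ob$. We have $\V=W$ on $\Ob\setminus\Sigma$, and at the points of $\Sigma$ where $\psi_Y\le W\le\psi_X$.

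iii) If \eqref{eq:C} holds, then $\V=W$ on the whole of $\Ob$.
\end{Theorem}

\begin{proof}
1) For i), we may assume that $u$ and $v$ are reduced. Suppose that $(u-v)(\bar z)=2c>0$ at some point. Write $\langle z\rangle=\sqrt{1+|z|^2}$ and take $\delta>0$ with $\delta\langle\bar z\rangle\le c$ and $\delta M<\lambda c$. Let $z_0$ maximize $u-v-\delta\langle\cdot\rangle$ on $\Ob$. Then $(u-v)(z_0)\ge c$, and $z_0$ is the only maximum point of $u-v-\zeta$, where
\[
\zeta(z)=\delta(\langle z\rangle-\langle z_0\rangle)+|z-z_0|^2 .
\]
Choose $\theta\in]v(z_0),u(z_0)[$ different from the numbers $\psi_i(z_0)$. By Lemma \ref{lem:level}, the splitting at level $\theta$ is admissible. Let $\eta,\kappa,G_\varepsilon$ be associated with it.

2) Put $\varepsilon_j=j^{-3/4}$, and let $(z_j,z_j')$ maximize
\[
u(z)-v(z')-\zeta(z)-jG_{\varepsilon_j}(z-z')
\]
on $\Ob\times\Ob$. Write $\xi_j=z_j-z_j'$ and $p_j=jDG_{\varepsilon_j}(\xi_j)$. By \eqref{eq:Gbounds}, $jG_{\varepsilon_j}(0)\to0$ and $G_{\varepsilon_j}(\xi)\ge\kappa^2|\xi|^2/2$. Comparison with the point $(z_0,z_0)$ and semicontinuity then give
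\[
z_j,z_j'\to z_0,\qquad u(z_j)\to u(z_0),\qquad v(z_j')\to v(z_0),\qquad jG_{\varepsilon_j}(\xi_j)\to0 .
\]
By \eqref{eq:Gbounds} again, $|\xi_j||p_j|\to0$.

3) We apply Lemma \ref{lem:ineq} for large $j$. Its conditions on the exit costs hold, because $u(z_0)>\theta>\psi_i(z_0)$ for $i\in I_2$ and $v(z_0)<\theta<\psi_i(z_0)$ for $i\in I_1$. If $z_j$ lies on a face of $I_1$, or $z_j'$ on a face of $I_2$, put $q_j=jq(\xi_j)\in Q$. By \eqref{eq:Gcone},
\[
|p_j-q_j|\le\tfrac\eta2|q_j|,\qquad |q_j|\ge\kappa j^{1/4}/2 .
\]
So, for large $j$, \eqref{eq:cone} holds for $p_j$ and for $p_j+D\zeta(z_j)$, with $r$ in any fixed bounded set. In all cases we obtain
\[
\lambda u(z_j)+H(z_j,p_j+D\zeta(z_j))\le0\le\lambda v(z_j')+H(z_j',p_j).
\]
Since $\ell$ is locally uniformly continuous, it follows that
\[
\lambda(u(z_j)-v(z_j'))\le L|\xi_j||p_j|+M|D\zeta(z_j)|+o(1).
\]
In the limit $\lambda c\le M\delta$, a contradiction. This proves i), and uniqueness in ii).

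4) Apply i) to $u=\V^*$ and $v=\V_*$, using Proposition \ref{prop:envelopes}. Taking limits from $\Omega$ shows that also $\check v\le\hat u$. Hence $W:=\hat u=\check v$ is a bounded continuous solution, and $\V=W$ in $\Omega$. By the definition of $\hat u$ and $\check v$,
\begin{equation}\label{eq:between}
\min\{W,\psi_*\}\le\V\le\max\{W,\psi^*\}\quad\text{on }\partial\Omega .
\end{equation}

5) Let $z_0\in\partial\Omega$, with $\psi_Y(z_0)\le W(z_0)\le\psi_X(z_0)$ if $z_0\in\Sigma$. Consider the splitting at a level $\theta>W(z_0)$. Then $I_1$ has at most one element. If $I_1=\{i\}$, Lemma \ref{lem:level} shows that $X$ can keep $F_i\ge c>0$ near $z_0$. Starting from $z_0$, we then have $d_i(Z(t))>0$ on $]0,T]$ for small $T$. If $I_1=\emptyset$, let $X$ use any strategy.

If the game stops before $T$, the exit takes place only through faces of $I_2$, and so the exit cost is less than $\theta$. Otherwise $Z(T)$ lies on no face of $I_1$, and $\V(Z(T))<\theta$ by step 4). By \eqref{eq:DPP}, $\V(z_0)\le\theta+O(T)$. Letting $T\to0$ and $\theta\to W(z_0)$ gives $\V(z_0)\le W(z_0)$.

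At a level $\theta<W(z_0)$, the set $I_2$ has at most one element, and $Y$ can keep the state off that face by Lemma \ref{lem:level}. The same argument, with the first inequality in \eqref{eq:between}, gives $\V(z_0)\ge W(z_0)$. This proves ii).

6) Let \eqref{eq:C} hold and $z_0\in\Sigma$. If $W(z_0)<\psi_Y(z_0)$, Lemma \ref{lem:level} at an intermediate level gives $H_0(z_0,-\nu_Y)>0$. If $W(z_0)>\psi_X(z_0)$, it gives $H_0(z_0,\nu_X)<0$. Both contradict \eqref{eq:C}, so iii) follows from ii).
\end{proof}

\begin{Remark}\label{rmrk:upper}
Interchanging the players and changing the sign of all the costs preserves \eqref{eq:hyp} and turns $-\overline V$ into a lower value. So all our results hold for $\overline V$, once $\min_b\max_a$ is replaced by $\max_a\min_b$ in the equation and in the assumptions. An optimal pair is then an optimal $a$ with a best reply $b$. If the two Hamiltonians coincide and Assumptions 1 and 2 hold, Proposition \ref{prop:envelopes} and Theorem \ref{thm:main} i) give $\V=\overline V$ in $\Omega$.
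\end{Remark}

\begin{Remark}
The dynamics in \cite{bmz} are $F=(f(x,a),g(y,b))$ and, in Section 7 of that paper, $F=(f(x)+a+Db,\,g(y,b))$. Under the controllability hypotheses made there, both satisfy \eqref{eq:C} and Proposition \ref{prop:gain} ii), with $\omega_Y=0$. For such sums these conditions do not depend on the order of the players. Hence, for every bounded continuous $\ell(x,y,a,b)$, both values are continuous on $\Ob$ and are the unique bounded continuous solutions of their Dirichlet problems.
\end{Remark}

\section{On the necessity of the assumptions}\label{sec:necessity}

Fix the domains and the control sets. We say that $F$ is {\it regular} if the restriction of $\V$ to $\Omega$ extends continuously to $\Ob$, for every $\lambda$ and all costs as in \eqref{eq:hyp}. We say that $F$ is {\it stably regular} if, for every compact $K\subset\R^{n+m}$, there is $\varepsilon>0$ with the following property: every $\tilde F$ as in \eqref{eq:hyp}, with its own constants $L$ and $M$, is regular provided that $|\tilde F-F|\le\varepsilon$ and $\tilde F=F$ for $z\notin K$.

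\begin{Theorem}\label{thm:necessity}
Assumptions 1 and 2 imply that $F$ is stably regular. Conversely, if $F$ is stably regular, and either $n+m\ge3$ or \eqref{eq:C} holds, then Assumptions 1 and 2 hold.
\end{Theorem}

We first describe how continuity is lost at the corner. Each player has a sector from which it can make progress, with the guarantee that only the opponent can leave first.

\begin{Proposition}\label{prop:jump}
If $h_{z_0}(\sigma_1)<0<h_{z_0}(\sigma_2)$ for some $z_0\in\Sigma$ and $0<\sigma_1<\sigma_2<1$, then $F$ is not regular.
\end{Proposition}

\begin{proof}
Put $w_k=\sigma_kd_Y-(1-\sigma_k)d_X$ for $k=1,2$. Then $w_1\le w_2$ on $\Ob$, and near $z_0$ the derivative of $w_k$ along trajectories is $-P_{\sigma_k}$. On a closed ball $K$ with center $z_0$ and radius $2r$, player $Y$ can keep $P_{\sigma_1}\le-c$ and player $X$ can keep $P_{\sigma_2}\ge c$, with $c>0$. Trajectories from $B(z_0,r)$ stay in $K$ up to the time $T=r/M$.

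Take $\lambda=2/T$, $\psi_X=1/\lambda$, $\psi_{XY}=0$ and $\psi_Y=-1/\lambda$. Take a smooth $\ell(z)$ with $|\ell|\le1$, equal to $1$ on $K\cap\Ob\cap\{w_1\ge cT/10\}$ and to $-1$ on $K\cap\Ob\cap\{w_2\le-cT/10\}$. These compact sets are disjoint. An exit then costs the same as paying the rate $1$, $0$ or $-1$ forever.

Let $z\in\Omega\cap B(z_0,r)$ with $w_1(z)>0$. Against any strategy, $Y$ obtains $w_1(Z(t))>ct$ on $[0,T]$. On this interval $d_Y>0$ whenever $d_X\ge0$, so the game can only stop by the exit of $X$ alone. The rate paid is therefore $1$ on $[T/10,T]$ and at least $-1$ at all other times. Hence
\[
\lambda\V(z)\ge2(e^{-1/5}-e^{-2})-1>1/3 .
\]
In the same way, the strategy of $X$ gives $\lambda\V(z)<-1/3$ if $w_2(z)<0$. Points of $\Omega$ of both kinds accumulate at $z_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessity}]
1) Let $F$ satisfy the assumptions, and let $F^j\to F$ uniformly, with $F^j=F$ outside a compact set $K$. If $F^j$ violates an assumption, it does so at a point of $K$. Zeros of $\mu_I^\pm$, zeros of $h$, optimality of pairs and the inequalities $F_i\le0$ all pass to the limit. By compactness, $F^j$ satisfies both assumptions for large $j$, and is regular by Theorem \ref{thm:main}. So $F$ is stably regular.

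For the converse, we construct arbitrarily small perturbations which are not regular, all supported in the unit ball around a point where an assumption fails.

2) Suppose that Assumption 1 fails. Then \eqref{eq:C} fails, so $n+m\ge3$. Consider first the case where $\mu_I^-$ has a zero on $\Sigma_I$. Given $\varepsilon\in]0,1/2[$, take a nearby point $z_0$ which lies exactly on the faces of $I$ and has $|\mu_I^-(z_0)|<\varepsilon$. Since $n+m\ge3$, there are points $z_j\in\Sigma_I\setminus\{z_0\}$ with $z_j\to z_0$. Put
\[
w(z)=\int_0^{|z-z_0|}\inf_j\big|s-|z_j-z_0|\big|\,ds,\qquad \tilde\mu=(M+1)|Dw|+\min_{i\in I}(d_i-w).
\]
The function $w$ is $C^1$, with $0<w(z)\le|z-z_0|^2/2$ for $z\ne z_0$, and $Dw(z_j)=0$. The function $\tilde\mu$ is locally Lipschitz, $\tilde\mu(z_0)=0$ and $\tilde\mu(z_j)<0$. Define
\[
\tilde F=F+\chi\,(\tilde\mu-\mu_I^-)\sum_{i\in I}\nu_i .
\]
Here $\chi$ is a smooth cut-off function, equal to $1$ on a ball $B(z_0,r)$. Its support is so small that it meets only the faces of $I$, and $|\tilde F-F|\le2\varepsilon$. Let $\tilde H_0$ correspond to $\tilde F$. Since $e\cdot\sum_{i\in I}\nu_i=1$ for $e\in N_I(z)$,
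\[
\min_{e\in N_I(z)}\tilde H_0(z,-e)=\tilde\mu(z)\quad\text{in }B(z_0,r).
\]

3) Consider the game for $\tilde F$ with $\ell=0$, all exit costs equal to $1$, and $\lambda>4(M+1)/r$. Its lower value satisfies $0\le\V\le1$. Fix a large $j$. Since $\tilde\mu(z_j)<0$, near $z_j$ player $Y$ can make a fixed convex combination of the $d_i$, $i\in I$, decrease at a positive rate. From $z$ close to $z_j$, the game then stops within a time $O(|z-z_j|)$. Hence $\V(z)\to1$ as $z\to z_j$.

On the other hand, the open set $O=\{z\in B(z_0,r):d_i(z)>w(z)\text{ for all }i\in I\}$ is contained in $\Omega$ and has $z_0$ in its closure. In $O$,
\[
\tilde H_0(z,Dw-e)\ge\tilde\mu-(M+1)|Dw|\ge0\quad\text{for all }e\in N_I(z).
\]
Suppose that, for some $\delta>0$, the function
\[
\V^*-\frac12-\frac{|z-z_0|^2}{r^2}-\delta\sum_{i\in I}\frac1{d_i-w}
\]
is positive somewhere in $O$. Then it has a positive maximum in $O$. At that point the gradient of the test function is $2(z-z_0)/r^2+t(Dw-e)$, with $t\ge0$ and $e\in N_I(z)$. Proposition \ref{prop:envelopes} gives $\lambda/2-2(M+1)/r\le0$, which is false. Letting $\delta\to0$, we get $\V\le1/2+|z-z_0|^2/r^2$ in $O$. So the restriction of $\V$ to $\Omega$ has no limit at $z_0$.

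4) If $\mu_I^+$ has a zero, choose $z_0$, $w$, $\tilde\mu$ in the same way and take $\tilde F=F+\chi(\tilde\mu+\mu_I^+)\sum_{i\in I}\nu_i$. Then $\max_{e\in N_I(z)}\tilde H_0(z,e)=-\tilde\mu(z)$ in $B(z_0,r)$. Let $\ell=0$ and let the exit costs be $-1$. Now $X$ forces a quick exit near $z_j$, so $\V(z)\to-1$ as $z\to z_j$. In $O$ we have $\tilde H_0(z,e-Dw)\le0$. Testing $\V_*$ with the opposite of the test function of step 3) gives $\V\ge-1/2-|z-z_0|^2/r^2$ in $O$. Again $\tilde F$ is not regular.

5) Suppose finally that Assumption 1 holds and Assumption 2 fails. Then there are $z_0\in\Sigma$, $\sigma_0\in]0,1[$ and an optimal pair $(a_0,b_0)$ of $P=P_{\sigma_0}(z_0,\cdot,\cdot)$, such that $\val P=0$ and $F_X,F_Y\le0$ at $(z_0,a_0,b_0)$. For $\varepsilon>0$ put
\[
\pi(a,b)=\varepsilon|b-b_0|+\min\{|P(a_0,b)|,\varepsilon\}-\big(\varepsilon-|P(a_0,b)|\big)^+|a-a_0| .
\]
We have $(P+\pi)(a,b_0)\le-\varepsilon|a-a_0|$, with equality at $a=a_0$. Let $b\ne b_0$. If $|P(a_0,b)|<\varepsilon$, then $(P+\pi)(a_0,b)>0$. Otherwise $\pi(\cdot,b)>0$, while $\max_aP(a,b)\ge0$. In both cases $\max_a(P+\pi)(a,b)>0$. Hence $\val(P+\pi)=0$, and $(a_0,b_0)$ is the only optimal pair of $P+\pi$.

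With the normals evaluated at $z_0$, and a cut-off function with $\chi(z_0)=1$, define
\[
\tilde F=F+\chi(z)\Big(\pi(a,b)(\nu_X-\nu_Y)-\varepsilon\big(\sigma_0\nu_X+(1-\sigma_0)\nu_Y\big)\Big).
\]
Then $|\tilde F-F|=O(\varepsilon)$. At $z_0$ we have $\tilde P_{\sigma_0}=P+\pi$ and $\tilde F_X+\tilde F_Y=F_X+F_Y-\varepsilon$, which is negative at $(a_0,b_0)$. By Lemma \ref{lem:pairs} ii), $\tilde h_{z_0}$ is negative just before $\sigma_0$ and positive just after. By Proposition \ref{prop:jump}, $\tilde F$ is not regular.
\end{proof}

\begin{Remark}
The hypothesis $n+m\ge3$ was only needed to find the points $z_j$ when $I=\{X,Y\}$. For $n=m=1$ we do not know whether that case of Assumption 1 is necessary. The other cases and Assumption 2 are necessary, by the same proof.
\end{Remark}

\begin{Remark}
Controllability alone does not give continuity, and the constant in Proposition \ref{prop:gain} ii) cannot be improved. Let $s>1$, $0<\varepsilon<1$, $\Omega_X=\Omega_Y=]0,+\infty[$, $A=B=[-s,1]$ and
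\[
F=(a+sb^+-\varepsilon,\ b+sa^+-\varepsilon).
\]
Then \eqref{eq:C} holds, $c_X=c_Y=1-\varepsilon$ and $\omega_X=\omega_Y=s$. For $\sigma\in[\frac1{1+s},\frac s{1+s}]$ one finds $h_0(\sigma)=\varepsilon(2\sigma-1)$. By Proposition \ref{prop:jump}, $F$ is not regular, although $\omega_X\omega_Y/(c_Xc_Y)$ can be arbitrarily close to $1$.
\end{Remark}

\section{On the modulus of continuity}\label{sec:holder}

\begin{Theorem}\label{thm:holder}
Let $\Omega$ be bounded, and let \eqref{eq:C} and Assumption 2 hold. There is $\Lambda>0$, independent of $\lambda$ and of the costs, with the following property. If $\psi_X,\psi_Y$ are Lipschitz continuous and $\ell$ is Lipschitz continuous in $z$, uniformly in the controls, then $\V\in C^{0,\vartheta}(\Ob)$ for every $\vartheta\in]0,1]$ with $\vartheta\Lambda<\lambda$.
\end{Theorem}

\begin{proof}
By Theorem \ref{thm:main}, $\V$ is a continuous solution on $\Ob$.

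1) We claim that, for some $C$ and all $z,z'\in\Ob$,
\begin{equation}\label{eq:barrier}
\V(z)\le\psi_X(z')+C|z-z'|\ \text{ if }z'\in\Sigma_X,\qquad \V(z')\ge\psi_Y(z)-C|z-z'|\ \text{ if }z\in\Sigma_Y .
\end{equation}
It is enough to consider close points. Let $z'=(x',y')\in\Sigma_X$. By \eqref{eq:C} and compactness, $X$ can stop the game from $z$ within a time $O(|z-z'|)$, uniformly in $z'$. The exit point $(x'',y'')$ is within $O(|z-z'|)$ of $z'$. If it lies in $\Sigma_X$, the exit cost is at most $\psi_X(x'',y'')$. Otherwise the cost is $\psi_Y(x'',y'')$, and we use the corner point $(x',y'')$, where $\psi_Y\le\psi_X$. In both cases Lipschitz continuity gives the first inequality. The second one is symmetric.

2) By \eqref{eq:C}, at each $z_0\in\Ob$ the splitting with $I_1\subseteq\{X\}$ and $I_2\subseteq\{Y\}$ is admissible. Cover $\Ob$ by finitely many of the corresponding balls $U$ of Lemma \ref{lem:test}, and let $\kappa_0$ be the least of their constants $\kappa$. Choose $r>0$ such that every ball $B(\bar z,2r)$ with $\bar z\in\Ob$ lies in one of them. Put
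\[
s=r^{-2}\log(2/\kappa_0),\qquad \Lambda=2L/\kappa_0^2+2Msr .
\]

3) Let $\vartheta\Lambda<\lambda$, and suppose that $\V\notin C^{0,\vartheta}(\Ob)$. Then
\[
K_\delta=\sup_{z\ne z'}\frac{\V(z)-\V(z')-\delta}{|z-z'|^\vartheta}\to+\infty\quad\text{as }\delta\to0^+ .
\]
By uniform continuity, for small $\delta$ the supremum is attained at some $(\bar z,\bar z')$. Choose a ball $U$ of the cover containing $B(\bar z,2r)$, and put $g=\sqrt{2G_0}$ for the corresponding $G_0$. By \eqref{eq:Gbounds}, $\kappa_0|\xi|\le g(\xi)\le2|\xi|$. From now on, let $(z,z')$ attain
\[
K_\delta'=\max_{z\neq z'}\frac{\V(z)-\V(z')-\delta}{\big(e^{s|z-\bar z|^2}g(z-z')\big)^\vartheta}.
\]
We have $2^{-\vartheta}K_\delta\le K'_\delta\le(\kappa_0e^{s|z-\bar z|^2})^{-\vartheta}K_\delta$, and so $|z-\bar z|\le r$. Put $\xi=z-z'$ and $N=\V(z)-\V(z')-\delta$. Then $N$ is bounded and $N\ge K'_\delta(\kappa_0|\xi|)^\vartheta$. Hence $\xi\to0$ and $N/|\xi|\to+\infty$ as $\delta\to0^+$. In particular, $z,z'\in U$ for small $\delta$.

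4) Use $K'_\delta$ times the last denominator as a test function, in each variable separately. The resulting gradients are
\[
p+2\vartheta sN(z-\bar z)\ \text{ at }z,\qquad p\ \text{ at }z',\qquad\text{where }p=\vartheta N\,DG_0(\xi)/g(\xi)^2 .
\]
For small $\delta$, the conditions of Lemma \ref{lem:ineq} on the exit costs follow from \eqref{eq:barrier} and $N/|\xi|\to+\infty$. If $z\in\Sigma_X$ or $z'\in\Sigma_Y$, put $\bar q=\vartheta Nq(\xi)/g(\xi)^2\in Q$. By \eqref{eq:Gcone}, $|p-\bar q|\le\frac\eta2|\bar q|$ and $g(\xi)\le3|q(\xi)|$, so $|\bar q|\ge\vartheta N/(6|\xi|)\to+\infty$. Thus \eqref{eq:cone} holds for both gradients.

We subtract the two inequalities given by Lemma \ref{lem:ineq}. By \eqref{eq:Gbounds}, $|\xi||p|\le2\vartheta N/\kappa_0^2$. If $L_\ell$ is the Lipschitz constant of $\ell$, we get
\[
\lambda N\le L|\xi||p|+2M\vartheta srN+L_\ell|\xi|\le\vartheta\Lambda N+L_\ell|\xi| .
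\]
This contradicts $N/|\xi|\to+\infty$.
\end{proof}

\end{document}
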